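# 1/k-integral vertex covers on bipartite bidirected graphs: quadratic worst-case cut-rank for fixed k ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a totally unimodular matrix with $n$ columns and two nonzero entries in each row, and multiply some columns by an integer $k$. For $k=2$, Del Pia and Zambelli proved that the result has cut-rank at most 1. We show that for every fixed $k\ge3$ the largest possible cut-rank is $\Theta(n^2)$. For all $k\ge 3$ and all large $n$ there is such a matrix of cut-rank $\Omega(kn^2)$, with $O(n)$ rows and only two multiplied columns. In the other direction, the cut-rank is always $O(kn^2\log k)$, and it is at most $k-1$ if only one column is multiplied. If the variables of the multiplied columns lie in intervals of length at most 1, and the others in intervals of length at most $k$, then the worst-case Chvátal rank is $\Theta(kn^2)$, uniformly in $k\ge3$.

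**Keywords:** Chvátal closure, cut-rank, mixed-integer vertex covers, Diophantine approximation.

## 1 Introduction

The *Chvátal closure* $P'$ of a rational polyhedron $P$ is the set of points satisfying $a^\top x\le\lfloor\beta\rfloor$ whenever $a$ is integral and $a^\top x\le\beta$ holds on $P$. Let $P^{(t)}$ be the result of $t$ rounds of this operation. The *Chvátal rank* of $P$ is the least $t$ for which $P^{(t)}$ equals the integer hull of $P$, which we denote by $H$.

Throughout, $M$ is a totally unimodular matrix with $n$ columns and exactly two nonzero entries in each row, $I$ is a set of columns, and $k\ge2$ is an integer. Multiplying the columns in $I$ by $k$ gives a matrix $M_{I,k}$. Its *cut-rank* is the largest Chvátal rank of a polytope

$$P=\{x:\ b\le M_{I,k}\,x\le d,\ \ l\le x\le u\} \tag{1}$$

with $b,d,l,u$ integral. We call $P$ a *unit polytope* if $u_v-l_v\le1$ for $v\in I$ and $u_v-l_v\le k$ for $v\notin I$.

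These polytopes arise from mixed-integer sets with constraint matrix $M$, integer variables $I$, and right-hand sides of denominator $k$. Scaling the continuous variables by $k$ turns the convex hull of such a set into the integer hull of a system with matrix $M_{I,k}$. Sets whose variables are bounded between 0 and 1 give unit polytopes.

Del Pia and Zambelli [6], extending a theorem of Conforti, Gerards and Zambelli [2], proved that $M_{I,2}$ has cut-rank at most 1. For larger $k$ the sets remain tractable. They have compact extended formulations when $k$ is fixed [1], projections of these formulations are studied in [3], and Zambelli [14] recently gave a strongly polynomial optimization algorithm. We ask how many rounds of cuts they need. The general bound of Cook, Gerards, Schrijver and Tardos [4] is exponential in $n$. We know of no published polynomial upper bound for this class, and of no published lower bound that grows with $n$. Growth with $k$ is easy to see.

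**Example 1.** Let $k$ be even, and let $P$ be given by $x+kz\ge k/2$, $0\le x\le k$, $0\le z\le1$. In the coordinates $x'=x+k(z-1)/2$ and $z$, all integral points of $P$ satisfy $x'\ge0$. However, $P$ contains the triangle with vertices $(0,0)$, $(0,1)$, $(-k/4,1/2)$. This is the standard example of a polygon of rank $\Omega(k)$, see [13, §23.3].

For fixed $k\ge 3$, the rank can also grow quadratically with the dimension.

**Theorem 1.** *There are constants $\kappa>0$ and $n_0$ such that, for all $k\ge3$ and $n\ge n_0$, some unit polytope (1) with $n$ variables, $O(n)$ rows and $|I|=2$ has Chvátal rank at least $\kappa kn^2$.*

**Theorem 2.** *Let $k\ge2$. The Chvátal rank of a polytope (1) is*

1. *$O(kn^2)$ if it is a unit polytope;*
2. *$O(kn^2\log k)$ in general;*
3. *at most $k-1$ if $|I|\le1$.*

*The implied constants are absolute.*

Thus neither $k\ge3$ nor $|I|=2$ can be lowered in Theorem 1, and its bound is tight in both $k$ and $n$ for unit polytopes. For arbitrary bounds $l,u$, we leave open whether the factor $\log k$ is needed. For fixed $k$ the order of growth is settled.

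**Corollary 1.** *For every fixed $k\ge3$, the largest cut-rank of a matrix $M_{I,k}$ with $n$ columns is $\Theta(n^2)$.*

The lower bound also holds for the vertex cover systems of [2], with 2 replaced by $k$.

**Corollary 2.** *For all $k\ge3$ and $n\ge n_0$ there are a bipartite graph on $2n$ nodes with edge-node incidence matrix $M$, a set $I$ of four nodes, and an integral vector $b$, such that $\{x\ge0: M_{I,k}x\ge b\}$ has Chvátal rank at least $\kappa kn^2$.*

The closest earlier bounds concern polytopes in $[0,1]^n$. Eisenbrand and Schulz [7] proved that their rank is $O(n^2\log n)$, Rothvoß and Sanità [12] found examples of rank $\Omega(n^2)$, and Del Pia [5] proved the matching upper bound. The examples in [12] are convex hulls of one fractional point and a knapsack set with exponentially large weights. We use their method of bounding the progress of one round by Diophantine approximation. Here, however, the large weights cannot be part of the input: for $k=3$, all the data of our system have absolute value at most 3. We make the integer hull generate the weights, using only $O(n)$ variables. The idea of doing arithmetic with triples of prescribed sum is in the spirit of Průša and Werner [11].

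Our upper bounds adapt the scaling and face arguments of [7]. The use of Dirichlet's principle to save a logarithm was suggested by Rothvoß and Sanità, as discussed in [5].

We rely on the following standard fact.

**Theorem 3** (Schrijver, see [13, §23.1]). *If $K$ is a rational polyhedron, then so is $K'$, and $F'=K'\cap F$ for every face $F$ of $K$.*

We also use the theorem of Heller and Tompkins [8]: after changing the signs of some columns, each row of $M$ has one entry $+1$ and one entry $-1$. Conversely, every matrix with such rows is totally unimodular.

Section 2 proves Theorem 1 and Corollary 2. Section 3 proves the first two parts of Theorem 2, and Section 4 proves the third.

## 2 Two multiplied columns

In this section $k\ge3$ and $h=\lfloor k/3\rfloor$. We construct a polytope whose integer hull meets a box of dimension $\Omega(n)$ exactly in a half-box. The normal vector of the dividing hyperplane will be hard to approximate by integral vectors.

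### 2.1 The three faces

Let $D=(V,A)$ be a digraph. For $t=1,2,3$, let $l^t\le u^t$ be vectors in $\{0,1\}^V$, and put

$$O_t=\{w:\ l^t\le w\le u^t,\ \ w_v\le w_{v'}\text{ for all }(v,v')\in A\}.$$

These are three faces of the order polytope of $D$, and they are integral. Let $P$ be the set of $(x,z)\in\mathbb R^V\times\mathbb R^2$ such that

$$
\begin{aligned}
&x_{v'}-x_v\ge0 && (v,v')\in A,\\
&kz_1-kz_2\ge0,\qquad 0\le z_1,z_2\le1,\\
&hl^1_v\ \le\ x_v\ \le\ hu^3_v+2h && v\in V,\\
&hl^2_v+h-k\ \le\ x_v-kz_1\ \le\ hu^1_v && v\in V,\\
&hl^3_v+2h-k\ \le\ x_v-kz_2\ \le\ hu^2_v+h && v\in V.
\end{aligned} \tag{2}
$$

The one-sided rows can be given the redundant upper bound $k$. Hence $P$ is a unit polytope of the form (1), where $I$ consists of the columns of $z_1$ and $z_2$.

A *splitting* of $w\in\mathbb R^V$ is a triple $(w^1,w^2,w^3)$ with average $w$ and with $l^t\le w^t\le u^t$ for each $t$. It is *monotone* if $w^t\in O_t$ for each $t$. Define

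$$\xi(w)=\big(hw+h\mathbf 1,\ (2/3,\,1/3)\big).$$

**Lemma 1.** *The point $\xi(w)$ is in $H$ if and only if $w$ has a monotone splitting. If $w$ has a splitting and $w_v\le w_{v'}$ for all $(v,v')\in A$, then $\xi(w)\in P$.*

*Proof.* The possible integral values of $z$ are $z^1=(0,0)$, $z^2=(1,0)$ and $z^3=(1,1)$. Put $\xi_t(w)=(hw+(t-1)h\mathbf 1,\,z^t)$. At $\xi_t(w)$, the last three lines of (2) become the following bounds on $w_v$.

| $t$ | lower bounds | upper bounds |
|---|---|---|
| 1 | $l^1_v,\quad l^2_v+1-k/h,\quad l^3_v+2-k/h$ | $u^3_v+2,\quad u^1_v,\quad u^2_v+1$ |
| 2 | $l^1_v-1,\quad l^2_v,\quad l^3_v+1-k/h$ | $u^3_v+1,\quad u^1_v-1+k/h,\quad u^2_v$ |
| 3 | $l^1_v-2,\quad l^2_v-1,\quad l^3_v$ | $u^3_v,\quad u^1_v-2+k/h,\quad u^2_v-1+k/h$ |

Since $k/h\ge3$, these reduce to $l^t_v\le w_v\le u^t_v$. So the section of $P$ at $z=z^t$ is the integral polytope $\xi_t(O_t)$, and $H$ is the convex hull of the three sections. The points $z^t$ are affinely independent with barycenter $(2/3,1/3)$. This gives the first statement.

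For the second, $\xi(w)$ is the average of the points $\xi_t(w^t)$, and each of these satisfies all lines of (2) except possibly the first. The first line holds at $\xi(w)$ by assumption. □

### 2.2 The averaging digraph

Our digraph consists of *hubs* joined by *wires*. Every node has a number called its *center*. A hub $g$ is a node with center $1/2$ and with $l^t_g=0$, $u^t_g=1$ for all $t$. Given a splitting, the *signals* of $g$ are $g^t=w^t_g-1/2$, for $t=1,2,3$.

Let $g,\bar g$ be hubs, possibly equal, and let $\{r,s,t\}=\{1,2,3\}$. A *wire for $g^r\le\bar g^s$* consists of four new nodes $v_1,\dots,v_4$ and the arcs

$$(g,v_1),\quad(v_2,v_1),\quad(v_2,v_3),\quad(v_4,v_3),\quad(v_4,\bar g).$$

The data of the new nodes are in the next table. A boxed entry means that the lower and upper bound of that coordinate both equal the entry. All other coordinates have bounds 0 and 1. For every $\delta$, the three entries of a row average to the center.

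$$
\begin{array}{c|ccc|c}
 & w^r & w^s & w^t & \text{center}\\ \hline
v_1 & 1/2+\delta & 3/4-\delta & \boxed{1} & 3/4\\
v_2 & \boxed{0} & 3/4-\delta & 1/2+\delta & 5/12\\
v_3 & 1/4-\delta & \boxed{1} & 1/2+\delta & 7/12\\
v_4 & 1/4-\delta & 1/2+\delta & \boxed{0} & 1/4
\end{array} \tag{3}
$$

**Observation 1.** *Suppose that $w$ equals the center at $v_1,\dots,v_4$. Then every monotone splitting of $w$ has $g^r\le\bar g^s$. Conversely, suppose that $g^r\le\bar g^s$ and that all signals of $g$ and $\bar g$ lie in $[-1/8,1/8]$. Then the values (3) with $\delta=g^r$ satisfy all bounds and arc inequalities of the wire.*

*Proof.* Let $\delta=g^r$. Using in turn an arc and the prescribed average at a node, we obtain

$$
\begin{aligned}
&w^r_{v_1}\ge\tfrac12+\delta,\qquad w^s_{v_2}\le w^s_{v_1}\le\tfrac34-\delta,\qquad w^t_{v_3}\ge w^t_{v_2}\ge\tfrac12+\delta,\\
&w^r_{v_4}\le w^r_{v_3}\le\tfrac14-\delta,\qquad w^s_{\bar g}\ge w^s_{v_4}\ge\tfrac12+\delta.
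\end{aligned}
$$

For the converse, the bounds and the three inner arcs can be read off (3). The two outer arcs need only $g^r\le\bar g^s$, together with $w^s_g\le5/8\le3/4-\delta$ and $1/4-\delta\le3/8\le w^r_{\bar g}$. □

Let $m\ge2$ be a power of 2 and let $\alpha\in\{0,1\}^m$. Define $c\in[0,1)^m$ by

$$c_i=\sum_{j=i}^m\alpha_j2^{\,i-j-1}. \tag{4}$$

The binary expansions of the $c_i$ are the suffixes of a single word. This allows us to compute $c^\top y/m$ with $O(m)$ averaging operations, although $c$ has $\Theta(m^2)$ binary digits in total.

Start with hubs $\sigma_0,\dots,\sigma_m$, called *sources*, each with wires for $\sigma_i^1\le\sigma_i^2\le\sigma_i^3\le\sigma_i^1$. For $y\in\mathbb R^m$, put $\operatorname{val}(\sigma_0)=0$ and $\operatorname{val}(\sigma_i)=y_i$ for $i\ge1$.

A *gate* is a new hub $g$ with two *arguments* $p,q$, each a source or an earlier gate. It comes with an auxiliary hub $\hat g$ and with wires for

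$$p^1\le\hat g^2,\qquad q^1\le\hat g^3,\qquad g^2\le\hat g^1,\qquad g^3\le g^1. \tag{5}$$

We put $\operatorname{val}(g)=(\operatorname{val}(p)+\operatorname{val}(q))/2$.

Let $g_0=\sigma_0$, and for $j=1,\dots,m$ let $g_j$ be a gate with arguments $g_{j-1}$ and $\sigma_j$. Then $\operatorname{val}(g_j)=\sum_{i\le j}2^{i-j-1}y_i$. Next add a complete binary tree of $m-1$ gates, whose $j$th leaf is $g_j$ if $\alpha_j=1$ and $\sigma_0$ otherwise. Its root $o$ satisfies

$$\operatorname{val}(o)=\frac1m\sum_{j=1}^m\alpha_j\operatorname{val}(g_j)=\frac{c^\top y}{m}.$$

Finally, add a wire for $o^1\le\sigma_0^2$. The resulting digraph has $13(m+1)+18(2m-1)+4=49m-1$ nodes and $O(m)$ arcs. We allow further isolated hubs.

Let $w(y)$ equal $1/2+y_i$ at $\sigma_i$, for $i=1,\dots,m$, and the center at every other node.

**Lemma 2.** *Let $\|y\|_\infty\le1/16$. Then $\xi(w(y))\in P$. Moreover, $\xi(w(y))\in H$ if and only if $c^\top y\le0$.*

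*Proof.* To split $w(y)$, take three equal values at each hub and the values (3) with $\delta=0$ on each wire. The vector $w(y)$ satisfies the arc inequalities, because its values at hubs lie in $[1/4,3/4]$. Lemma 1 gives the first statement.

Suppose that $w(y)$ has a monotone splitting. By Observation 1, the three signals of a source $\sigma_i$ are equal, so they all equal $\operatorname{val}(\sigma_i)$. The signals of any other hub sum to zero. Hence (5) gives

$$2g^1\ \ge\ g^1+g^3\ =\ -g^2\ \ge\ -\hat g^1\ =\ \hat g^2+\hat g^3\ \ge\ p^1+q^1.$$

By induction, $g^1\ge\operatorname{val}(g)$ for every gate $g$. The last wire now gives $c^\top y/m\le o^1\le0$.

Conversely, let $c^\top y\le0$. Give each source three signals equal to its value, and give isolated hubs zero signals. For a gate $g$ with arguments $p,q$, give $g$ and $\hat g$ the signals

$$\big(\operatorname{val}(g),\,-2\operatorname{val}(g),\,\operatorname{val}(g)\big)\quad\text{and}\quad\big(-2\operatorname{val}(g),\,\operatorname{val}(p),\,\operatorname{val}(q)\big),$$

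respectively. All signals lie in $[-1/8,1/8]$, and the inequality of every wire holds. Observation 1 extends these signals to a monotone splitting. □

### 2.3 Proof of Theorem 1

We first choose $\alpha$. Let $\langle t\rangle$ denote the distance from a real number $t$ to the nearest integer.

**Lemma 3.** *If $m\ge2^{10}$ is a power of 2, then there is $\alpha\in\{0,1\}^m$ such that the vector (4) satisfies*

$$\sum_{i=1}^m\langle\lambda c_i\rangle\ge\frac m{1024}\qquad\text{for all real }\lambda\in[1/2,\ 2^{m/64}].$$

*Proof.* Choose $\alpha$ uniformly at random, and fix $\lambda$ in the interval. Let $\ell$ be the integer with $1/4\le\lambda2^{-\ell}<1/2$, so that $1\le\ell\le m/64+2$.

Consider the $m/8$ indices $i=4,8,\dots,m/2$. Put $j_i=i+\ell-1$, and let $c_i'$ be the sum of the terms of (4) with $j\le j_i+3$. Then $0\le\lambda(c_i-c_i')<1/16$. Let $E_i$ be the event $\langle\lambda c'_i\rangle\ge1/8$.

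Flipping $\alpha_{j_i}$ changes $\lambda c_i'$ by $\lambda2^{-\ell}\in[1/4,1/2)$. So, whatever the other bits are, $E_i$ holds for at least one value of $\alpha_{j_i}$. The events preceding $E_i$ do not depend on this bit. Hence the number of events that occur stochastically dominates a binomial variable with parameters $m/8$ and $1/2$. By Hoeffding's inequality [9], it is less than $m/32$ with probability at most $e^{-m/64}$. Whenever $E_i$ occurs, we have $\langle\lambda c_i\rangle\ge1/16$.

The interval contains at most $32\cdot2^{m/64}$ multiples of $1/32$, and $32(2/e)^{m/64}<1$. So for some $\alpha$, each such multiple $\lambda$ has $\langle\lambda c_i\rangle\ge1/16$ for at least $m/32$ indices. Since $0\le c_i<1$, every $\lambda$ in the interval then has $\langle\lambda c_i\rangle\ge1/32$ for at least $m/32$ indices. □

*Proof of Theorem 1.* Let $n\ge n_0=100\cdot2^{15}$, and let $m$ be the power of 2 with $n/100<m\le n/50$. Take $\alpha$ from Lemma 3. Let $P$ be the polytope (2) of the averaging digraph, padded with isolated hubs so that there are $n$ variables. Put

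$$R=h/16,\qquad\theta=m/1024,\qquad\Lambda=2^{m/64},\qquad\rho=R\theta\ge2.$$

Lemma 3 with $\lambda=1/2$ shows that $c^\top\mathbf 1\ge2\theta$.

Identify $\mathbb R^m$ with the coordinate subspace of $x_{\sigma_1},\dots,x_{\sigma_m}$, and let $q=\xi(w(0))$. By Lemma 2, for all $y\in\mathbb R^m$ with $\|y\|_\infty\le R$,

$$q+y\in P,\qquad\text{and}\qquad q+y\in H\iff c^\top y\le0. \tag{6}$$

In particular, with $\mathbf 1\in\mathbb R^m$, the point $p(\varepsilon)=q+\varepsilon R\mathbf 1$ lies in $P\setminus H$ for $0<\varepsilon\le1$. As in [12], we show that one round makes little progress along this segment.

**Claim.** *Let $1/\Lambda\le\varepsilon\le1/2$ and $\varepsilon'=(1-1/\rho)\varepsilon$. If $p(\varepsilon)\in P^{(t)}$, then $p(\varepsilon')\in P^{(t+1)}$.*

*Proof of Claim.* Suppose not. Then some inequality with integral normal $\pi$ and right-hand side $\beta$ is valid for $P^{(t)}$, while $\pi^\top p(\varepsilon')>\lfloor\beta\rfloor$. Let $a\in\mathbb Z^m$ be the restriction of $\pi$ to our $m$ coordinates. Since $\pi^\top(p(\varepsilon)-p(\varepsilon'))<1$, we have $\varepsilon\,a^\top\mathbf 1<\theta$.

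The rounded inequality is valid for $H$, so (6) gives

$$\max\{a^\top y:\ \|y\|_\infty\le R,\ c^\top y\le0\}<\varepsilon'R\,a^\top\mathbf 1.$$

By linear programming duality, this maximum equals $R\|a-\lambda c\|_1$ for some $\lambda\ge0$. Therefore

$$\|a-\lambda c\|_1<\varepsilon\,a^\top\mathbf 1<\theta. \tag{7}$$

If $\lambda\le1/2$, then $|a_i-\lambda c_i|\ge|a_i|/2$ for all $i$, which contradicts the first inequality of (7). If $1/2\le\lambda\le\Lambda$, then (7) contradicts Lemma 3. Finally, $\lambda>\Lambda$ is impossible, because (7) implies

$$2\theta\lambda\le\lambda c^\top\mathbf 1<a^\top\mathbf 1+\theta<\theta/\varepsilon+\theta\le2\theta\Lambda.$$

The claim follows.

Let $\varepsilon_t=\frac12(1-1/\rho)^t$. Since $\rho\ge2$, we have $\varepsilon_t\ge2^{-1-2t/\rho}$, which is at least $1/\Lambda$ for $t\le\rho m/256$. By the claim, $p(\varepsilon_t)\in P^{(t)}\setminus H$ for all these $t$. So the rank of $P$ is at least $\rho m/256=hm^2/2^{22}$. As $h\ge k/5$ and $m>n/100$, the theorem follows. □

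*Proof of Corollary 2.* We use the doubling construction of [6, Section 3]. Give each variable of (2) a copy, which stands for its negative. Replace every negative occurrence of a variable in a row by the copy, and every upper bound on a variable by a lower bound on the copy. Require the sum of each variable and its copy to be nonnegative, multiplying this row by $k$ for $z_1$ and $z_2$.

Each row now joins an original variable to a copy. After an integral translation, the resulting polyhedron has the required form. The face on which each copy equals the negative of its original is the image of $P$ under a lattice isomorphism onto a subspace. By Theorem 3, the rank of a polyhedron is at least that of any of its faces. □

## 3 Upper bounds

### 3.1 The constraint digraph

Changing the signs of variables preserves both the rank and the property of being a unit polytope. So we may assume that each row of $M$ has one $+1$ and one $-1$.

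Take a node for each variable, and one more node $0$ with $x_0=0$. The nodes in $T=I\cup\{0\}$ are the *terminals*. Put $X_v=kx_v$ for $v\in T$ and $X_v=x_v$ otherwise, and use capital letters in the same way for other points. Each inequality of (1), including the bounds, can be written as

$$s_e(x):=X_w-X_v-b_e\ge0$$

for an arc $e=(v,w)$ and an integer $b_e$. We measure distances in the norm $\|x\|=\max_v|X_v|$. Total unimodularity gives the following.

**Observation 2.** *If $x\in P$ and $x_i$ is an integer for every $i\in I$, then $x\in H$.*

**Lemma 4.** *Every $x\in P'$ is within distance $k$ of an integral point of $P$.*

*Proof.* Put $L_v=k\lfloor x_v\rfloor$ for $v\in T$ and $L_v=\lceil X_v\rceil-k$ otherwise. For a directed walk $Q$, let $b(Q)$ be the sum of $b_e$ along $Q$. Let $Y_w$ be the maximum of $L_v+b(Q)$ over all nodes $v$ and all directed walks $Q$ from $v$ to $w$, including the trivial one. Since $L_v+b(Q)\le X_v+b(Q)\le X_w$, the maximum exists and $X_w-k\le Y_w\le X_w$. Also, $Y$ is integral and satisfies all arc inequalities.

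It remains to show that $Y_j=k\lfloor x_j\rfloor$ for $j\in T$. Let $Q$ go from $v$ to $j$. If $v\in T$, then $x_j-x_v\ge\lceil b(Q)/k\rceil$ holds on $P'$, so $L_v+b(Q)\le k\lfloor x_j\rfloor$. If $v\notin T$, then $L_v+b(Q)\le\lceil X_j\rceil-k\le k\lfloor x_j\rfloor$. □

In particular, $H=\emptyset$ implies $P'=\emptyset$. For the rest of this section we assume $H\ne\emptyset$. The next proof uses the exchange operation of $L^\natural$-convexity, see Murota [10].

**Lemma 5.** *Every $p\in H$ is a convex combination, with positive coefficients, of integral points $y^0,\dots,y^r$ of $P$ with $Y^0\le\dots\le Y^r\le Y^0+k\mathbf 1$. Consequently, $H$ is defined by integral inequalities $c^\top x\le\delta$ with $\|c\|_\infty\le k^n$.*

*Proof.* Let $y,\bar y$ be integral points of $P$, and let $\tau\in\{0,k\}$. The vectors $\min(Y,\bar Y+\tau\mathbf 1)$ and $\max(Y-\tau\mathbf 1,\bar Y)$ satisfy the arc inequalities, vanish at node $0$, and are divisible by $k$ at the terminals. So they correspond to integral points of $P$. Their sum is $Y+\bar Y$.

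Consider the probability distributions on the integral points of $P$ with mean $p$. Among those minimizing the mean of $\sum_vY_v^2$, choose one maximizing the mean of $(\sum_vY_v)^2$. If two points of its support had $Y_v>\bar Y_v+k$ for some $v$, then moving mass to the above pair with $\tau=k$ would decrease the first mean. If two points were incomparable, then the same move with $\tau=0$ would preserve the first mean and increase the second. This proves the first statement.

Let $F$ be a nonempty face of $H$. Choose $p\in F$ outside the finitely many proper affine subspaces of $\operatorname{aff}F$ spanned by integral points of $F$. The corresponding points $y^0,\dots,y^r$ lie in $F$ and span $\operatorname{aff}F$. The matrix with rows $y^i-y^{i-1}$ is nonnegative and has column sums at most $k$, so its subdeterminants have absolute value at most $k^n$.

By Cramer's rule, the linear functions that are constant on $F$ are therefore spanned by integral vectors $c$ with $\|c\|_\infty\le k^n$. For $F=H$ these give equations for $\operatorname{aff}H$. If $F$ is a facet, one of them is not constant on $H$, and up to sign it defines $F$. □

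We will use the number

$$J=\lfloor2n\log_2k\rfloor+1,\qquad\text{which satisfies}\qquad 2^J>nk^{n+1},\quad J\le3n\log_2k. \tag{8}$$

The next notion lets us carry the face argument of [7] beyond the cube. Let $\psi=\max_\pi\psi_\pi$ be the maximum of finitely many affine functions with integer coefficients and integer constant terms. Its *cells* are the polytopes $C_\pi=\{x\in P:\psi_\pi(x)=\psi(x)\}$. We call $\psi$ a *guide of height $\Gamma$* if $0\le\psi\le\Gamma$ on $P$ and $C_\pi'\subseteq H$ for every $\pi$.

**Lemma 6.** *Suppose that $P$ has a guide of height $\Gamma$. Let $a$ be integral and $g\ge0$. If $a^\top x\le\gamma$ on $H$ and $a^\top x\le\gamma+g$ on $P^{(t)}$, then $a^\top x\le\gamma+\Gamma$ holds after at most $2g+4$ further rounds.*

*Proof.* Let $\beta>\gamma+\Gamma$ be an integer such that $a^\top x+\psi(x)\le\beta$ on some closure $K=P^{(s)}$. Fix $\pi$, and let $F$ be the possibly empty face of $K$ where $a^\top x+\psi_\pi(x)=\beta$. Then $F\subseteq C_\pi$, so Theorem 3 gives

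$$K'\cap F=F'\subseteq C_\pi'\subseteq H.$$

But $F\cap H=\emptyset$, because $\beta>\gamma+\Gamma$. Hence $a^\top x+\psi_\pi(x)<\beta$ on the polytope $K'$, and so $a^\top x+\psi_\pi(x)\le\beta-1$ on $K''$. As this holds for every $\pi$, we have $a^\top x+\psi(x)\le\beta-1$ on $K''$.

We start from $\beta=\lceil\gamma+g+\Gamma\rceil$ and reach $\lfloor\gamma+\Gamma\rfloor$ in at most $g+2$ such steps. Since $\psi\ge0$, the lemma follows. □

### 3.2 Unit case

*Proof of Theorem 2, part 1.* Let $\psi(x)=\sum_{i\in I}\max\{0,\,2(x_i-l_i)-1\}$. On each cell, every $x_i-l_i$ with $i\in I$ is confined to $[0,1/2]$ or to $[1/2,1]$. By Observation 2, $\psi$ is a guide of height $n$.

Fix an inequality from Lemma 5 and divide it by $k^n$, obtaining $\hat c^\top x\le\hat\delta$ with $\|\hat c\|_\infty\le1$. Its *excess* on a closure is the maximum of $\hat c^\top x-\hat\delta$ there. On $P$ the excess is at most $kn$. In stage $j=0,\dots,J-1$ we reduce the bound on the excess from $kn2^{-j}$ to $kn2^{-j-1}$. By (8), the final excess is less than $k^{-n}$, so one more round yields the inequality.

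Let $L=\lfloor\log_2k\rfloor$ and $0\le i\le L$, and write $\tau=2^{j-i+2}$. Call the pair $(i,j)$ *good* if $j\ge i$ and there are an integer $q\in[\tau,3\tau]$ and an integral vector $a$ with $\|a-q\hat c\|_\infty<2^{-i}$. Every pair $(0,j)$ is good.

**Claim.** *For each $i\ge1$, there are at most $3in$ values $j\ge0$ for which $(i,j)$ is not good.*

*Proof of Claim.* Call a set $S$ of integers *separated* if, for all distinct $q,q'\in S$, the vector $(q-q')\hat c$ has $\ell_\infty$-distance at least $2^{-i}$ from $\mathbb Z^n$. Let $f(\tau)$ be the largest size of a separated subset of $[0,\tau]$. The function $f$ is nondecreasing. Partitioning the torus into half-open cubes of side $2^{-i}$ shows that $1\le f\le2^{in}$.

Suppose that $j\ge i$ and $(i,j)$ is not good. If $S\subseteq[0,\tau]$ is separated, then so is $S\cup(S+2\tau)$, since the new differences lie in $[\tau,3\tau]$. Hence $f(4\tau)\ge2f(\tau)$. This can happen for at most $in$ values of $j$ of each parity. Adding the $i$ values $j<i$ proves the claim.

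Let $(i,j)$ be good, with corresponding $q$ and $a$, and put $\eta=2^{-i}\ge1/k$. The function $(a-q\hat c)^\top x$ varies by at most $\eta kn$ on $P$. Let

$$\gamma=q\hat\delta+\max_{x\in P}\,(a-q\hat c)^\top x.$$

Then $a^\top x\le\gamma$ on $H$, and $a^\top x\le\gamma+12\eta kn$ at the start of stage $j$. By Lemma 6, after at most $28\eta kn$ rounds we have $a^\top x\le\gamma+n$. At that point

$$\hat c^\top x-\hat\delta\le\frac{\eta kn+n}{q}\le\frac{2\eta kn}{\tau}=kn2^{-j-1},$$

so the stage is complete.

In each stage, use the largest $i\le L$ for which $(i,j)$ is good. By the claim, a value $i<L$ is used at most $3(i+1)n$ times. The number of rounds over all stages is thus at most

$$28kn\Big(\sum_{i\ge0}3(i+1)n\,2^{-i}+2^{-L}J\Big)\le28kn\,(12n+6n).$$

This bound is $O(kn^2)$ and is the same for every inequality of Lemma 5. □

### 3.3 General case

The variables may now have arbitrarily large ranges. We need a guide whose height does not depend on them.

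Let $Q$ be a path from a terminal $i$ to another terminal $j$, whose arcs may be traversed in either direction. Let $s_Q^+$ and $s_Q^-$ be the sums of $s_e$ over its forward and backward arcs, and put $s_Q=s_Q^++s_Q^-$. The difference $s_Q^+-s_Q^-$ telescopes to $k(x_j-x_i)$ minus an integer. So we can write

$$s_Q^+(x)-s_Q^-(x)=k\zeta_Q(x)-r_Q, \tag{9}$$

where $r_Q\in\{0,\dots,k-1\}$ and $\zeta_Q(x)$ is $x_j-x_i$ minus an integer constant. On $P$ we have $|\zeta_Q|\le s_Q/k+1$.

**Lemma 7.** *Every polytope (1) has a guide of height $36kn$.*

*Proof.* For every such path $Q$ and every $\nu\in\{-4,\dots,4\}$, define

$$\varphi_{Q,\nu}=16(2k-s_Q)+2\nu\zeta_Q-\nu^2.$$

On $P$, writing $\sigma=s_Q/k\ge0$, we have $\varphi_{Q,\nu}\le16k(2-\sigma)+8(\sigma+1)$. Since $k\ge2$, this is at most $36k$, and it is negative for $\sigma>3$. In particular, $\varphi_{Q,\nu}(x)\ge0$ implies $|\zeta_Q(x)|\le4$.

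A *pattern* is a possibly empty set $\pi$ of pairs $(Q,\nu)$ such that the pairs of endnodes of the paths are the distinct edges of a forest on $T$. Let $\psi_\pi=\sum_{(Q,\nu)\in\pi}\varphi_{Q,\nu}$ and $\psi=\max_\pi\psi_\pi$. A pattern has at most $n$ members, so $0\le\psi\le36kn$ on $P$.

Fix $\pi$, and call the components of its forest *classes*. Let $x\in C_\pi$ and $(Q,\nu)\in\pi$. Deleting this member does not increase $\psi_\pi(x)$, so $\varphi_{Q,\nu}(x)\ge0$ and $|\zeta_Q(x)|\le4$. Changing $\nu$ does not increase $\psi_\pi(x)$ either. Since $2\nu\zeta-\nu^2=\zeta^2-(\zeta-\nu)^2$, we get $|\zeta_Q(x)-\nu|\le1/2$. Hence $\zeta_Q=\nu$ on $C_\pi'$.

Moreover, if a path $Q$ joins two different classes, then $(Q,0)$ can be added to $\pi$. Therefore $\varphi_{Q,0}\le0$ on $C_\pi$, that is, $s_Q\ge2k$.

Now fix $x\in C_\pi'$. Let $\operatorname{dist}$ be the undirected shortest path distance for the lengths $s_e(x)$. We have shown that the values $x_i$ in a class $S$ have a common fractional part $f_S$, and that different classes are at distance at least $2k$.

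Let $\omega_S$ be a random variable equal to $1-f_S$ with probability $f_S$ and to $-f_S$ otherwise. It has mean zero, and it vanishes for the class of node $0$. Define a random point $y$ by

$$Y_v=X_v+\sum_S\omega_S\,\chi_S(v),\qquad\chi_S(v)=\max\{0,\ k-\operatorname{dist}(v,S)\}.$$

At each node, at most one $\chi_S$ is positive. For every arc $e=(v,w)$ we have

$$\sum_S|\chi_S(v)-\chi_S(w)|\le s_e(x).$$

If only one class contributes, this is the triangle inequality. If two classes $S,\bar S$ contribute, at $v$ and $w$ respectively, then the sum is $2k-\operatorname{dist}(v,S)-\operatorname{dist}(w,\bar S)$. This is at most $s_e(x)$, because $\operatorname{dist}(S,\bar S)\ge2k$.

As $|\omega_S|\le1$, it follows that $y\in P$. For a terminal $i\in S$, the value $y_i=x_i+\omega_S$ is an integer. So $y\in H$ by Observation 2, and its mean $x$ is in $H$ as well. □

*Proof of Theorem 2, part 2.* We show that $O(kn)$ rounds halve the distance to $H$.

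**Claim.** *Let $0<\varepsilon\le k$. If every point of $P^{(t)}$ is within distance $\varepsilon$ of $H$, then every point of $P^{(t+170kn)}$ is within distance $\varepsilon/2$ of $H$.*

*Proof of Claim.* Let $\hat x\in P^{(t)}$ be at distance more than $\varepsilon/2$ from $H$, and let $p$ be a nearest point of $H$. By separation, there is a vector $c$ such that $|c^\top x|\le\|x\|$ for all $x$, the point $p$ maximizes $c$ over $H$, and $c^\top(\hat x-p)>\varepsilon/2$. By Lemma 5, some integral maximizer $y$ has $\|y-p\|\le k$. Hence $\|y-\hat x\|\le2k$.

Let $a_e$ be the linear part of $s_e$, and let $E_0=\{e:s_e(y)<2k\}$. Then $s_e(\hat x)\le6k$ for $e\in E_0$. We show that $-c$ lies in the cone generated by $\{a_e:e\in E_0\}$. Otherwise, by Farkas' lemma,

$$\max\{c^\top r:\ a_e^\top r\ge0\ \ (e\in E_0),\ \ \|r\|\le k\}>0.$$

By total unimodularity, some optimal $r$ has all $R_v\in\{0,\pm k\}$. This $r$ is integral and changes each slack by at most $2k$. So $y+r$ is an integral point of $P$, which contradicts the optimality of $y$.

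By Carathéodory's theorem, $-c=\sum_{e\in B}\lambda_ea_e$ with $\lambda\ge0$, $B\subseteq E_0$ and $|B|\le n$. Put

$$\mu=84kn/\varepsilon,\qquad a=-\sum_{e\in B}\lceil\mu\lambda_e\rceil a_e.$$

The vector $a$ is integral, and for some constant $\gamma$ we have

$$a^\top x=\gamma+\mu\,c^\top(x-p)-\sum_{e\in B}\big(\lceil\mu\lambda_e\rceil-\mu\lambda_e\big)s_e(x).$$

Thus $a^\top x\le\gamma$ on $H$ and $a^\top x\le\gamma+84kn$ on $P^{(t)}$, while

$$a^\top\hat x>\gamma+42kn-6kn=\gamma+36kn.$$

By Lemmas 6 and 7, $\hat x$ is removed within $168kn+4\le170kn$ rounds. The claim follows.

By Lemma 4, the claim applies with $t=1$ and $\varepsilon=k$. After $J$ applications, all remaining points are within distance $k2^{-J}$ of $H$. By (8), they violate each inequality of Lemma 5 by at most $nk^{n+1}2^{-J}<1$. One more round gives $H$. The rank is therefore at most $2+170knJ\le2+510kn^2\log_2k$. □

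Together with Theorem 1, this proves Corollary 1.

## 4 One multiplied column

For a single integer variable, a linear description of the mixed-integer hull was given by Di Summa [15]. We bound the rank directly.

*Proof of Theorem 2, part 3.* If $I=\emptyset$, then $P$ is integral. So let $I=\{i\}$, and let $Q$ be a path from $0$ to $i$. We use (9) and omit the subscript $Q$.

The inequalities $s^-\ge0$ and $s^-+k\zeta\ge r$ hold on $P$. Suppose that $j>r\ge1$ and that $s^-+j\zeta\ge r$ holds on some closure. Combining it with $s^-\ge0$ gives $s^-+(j-1)\zeta\ge r-r/j>r-1$. Hence $s^-+(j-1)\zeta\ge r$ holds one round later. It follows that

$$s^-+r\zeta\ge r\quad\text{on }P^{(k-1)}, \tag{10}$$

which is also true, trivially, for $r=0$.

Let $x\in P^{(k-1)}$, and let $f$ be the fractional part of $x_i$. By Observation 2 we may assume $f>0$. We show that, for every such path,

$$(1-f)s^+(x)+fs^-(x)\ge kf(1-f). \tag{11}$$

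If $\zeta(x)\ge1+f$, then (9) gives $s^+(x)\ge kf$. If $\zeta(x)\le f-1$, it gives $s^-(x)\ge k(1-f)$. Otherwise $\zeta(x)=f$, and the left side of (11) equals $s^-(x)+(1-f)(kf-r)$. By (10), this is at least $kf(1-f)$.

Give each arc $e$ length $s_e(x)/f$ when traversed forward and $s_e(x)/(1-f)$ when traversed backward. Let $\Delta_v$ be the minimum of $k$ and the distance from $0$ to $v$. Then $\Delta_0=0$, and $\Delta_i=k$ by (11). Every arc $e=(v,w)$ satisfies

$$-\frac{s_e(x)}{1-f}\le\Delta_w-\Delta_v\le\frac{s_e(x)}f.$$

Hence $X-f\Delta$ and $X+(1-f)\Delta$ correspond to points of $P$ whose $i$th coordinate is an integer. Both are in $H$ by Observation 2, and $x$ lies on the segment between them. □

## References

[1] M. Conforti, M. Di Summa, F. Eisenbrand, L.A. Wolsey, Network formulations of mixed-integer programs, *Mathematics of Operations Research* **34** (2009), 194–209.

[2] M. Conforti, A.M.H. Gerards, G. Zambelli, Mixed-integer vertex covers on bipartite graphs, *Proceedings of IPCO 2007*, LNCS 4513, Springer, 2007, 324–336.

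[3] M. Conforti, L.A. Wolsey, G. Zambelli, Projecting an extended formulation for mixed-integer covers on bipartite graphs, *Mathematics of Operations Research* **35** (2010), 603–623.

[4] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, *Mathematical Programming* **34** (1986), 251–264.

[5] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210, 2026.

[6] A. Del Pia, G. Zambelli, Half-integral vertex covers on bipartite bidirected graphs: total dual integrality and cut-rank, *SIAM Journal on Discrete Mathematics* **23** (2009), 1281–1296.

[7] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, *Combinatorica* **23** (2003), 245–261.

[8] I. Heller, C.B. Tompkins, An extension of a theorem of Dantzig's, in *Linear Inequalities and Related Systems*, Princeton University Press, 1956, 247–254.

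[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* **58** (1963), 13–30.

[10] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[11] D. Průša, T. Werner, Universality of the local marginal polytope, *IEEE Transactions on Pattern Analysis and Machine Intelligence* **37** (2015), 898–904.

[12] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, *Operations Research* **65** (2017), 212–220; arXiv:1204.4753.

[13] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[14] G. Zambelli, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045, 2026.

[15] M. Di Summa, On a class of mixed-integer sets with a single integer variable, *Operations Research Letters* **38** (2010), 556–558.
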